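# CONSISTENCY OF DENSE DEFORMABLE TEMPLATE ESTIMATION WITHOUT BOUNDED PROTOTYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum a posteriori estimator of a dense deformable template model is known to be consistent for a single bounded prototype. The known result also requires a baseline image growing at infinity, fewer deformation parameters than pixels, and data having a bounded density with exponential tails. We prove almost sure consistency without these restrictions. For finite mixtures of unbounded templates, and for every data distribution at finite Kullback–Leibler divergence from the model, the fitted law approaches the non-empty set of best approximations in the closure of the model. Finite sample bounds are given. For Gaussian kernels with a baseline, we find the exact condition under which the parameters themselves converge without a bound on the prototype. For bounded prototypes, we replace the density assumption by a necessary and sufficient condition.

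## 1. Introduction

A deformable template model describes an image as a noisy sample, on a pixel grid, of a randomly warped prototype. Allassonnière, Amit and Trouvé [1] estimate the prototype, the noise level and the deformation covariance jointly, by maximum a posteriori (MAP). Their main result [1, Theorem 3] allows the law $P$ of the data to lie outside the model. It states that the set of best parameters is non-empty and that the estimator approaches it in probability, provided that:

- there is a single template, with coefficients in a fixed ball;
- a baseline image growing linearly at infinity is added to the template;
- the deformation has fewer parameters than there are pixels;
- $P$ has a bounded density with exponential tails.

The experiments of [1] use mixtures, no bound and no baseline, so the theorem does not cover the model that is actually fitted.

Later work on this model proved the convergence of stochastic algorithms for a fixed sample [2, 3]. Wald-type consistency results were obtained for longitudinal models [8], under boundedness and tail conditions, and for a hierarchical matrix model [12]. Posterior contraction rates are known for randomly shifted curves [6], and a penalty on small variances is known to restore consistency in normal mixtures [7, 9]. The results of [6, 7, 9] assume that the model is correct. To our knowledge, none of this work removes the restrictions above.

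Theorem 1 removes all four. Its only assumption on $P$ is that the divergence being minimized is finite. Theorem 2 gives finite sample bounds. The target in Theorem 1 lies in the closure of the model, and examples will show that this cannot be avoided. Theorems 3 to 5 say when the parameters themselves converge. Theorems 3 and 5 each contain the result of [1].

The proofs rest on three facts about the model. First, a pixel with a very large displacement variance sees only the behavior of the template at infinity, so the likelihoods have polynomial covering numbers even though the covariance is unbounded. Second, closing the model does not lower the minimal divergence, even when the noise vanishes. Third, a sum of Gaussian kernels takes moderate non-zero values on only a bounded length of any line, whatever its coefficients. We combine these with classical tools: compactification by sub-probabilities [11], the penalized likelihood argument of Barron and Cover [5], and comparison with a convex combination of densities, as in [13].

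Section 2 recalls the model. Section 3 states the general results and Section 4 those on the parameters. The main proofs are in the two appendices.

## 2. The observation model

Images are observed at pixels $x_s\in\mathbb R^2$, $s\in\Lambda$, with $d=|\Lambda|\ge2$.

**2.1. Templates.** Given a kernel $K_p$, distinct landmarks $\zeta_1,\dots,\zeta_m$ and a baseline $I_b$, set
$$I_\alpha=I_b+\mathbf K\alpha,\qquad \mathbf K\alpha(x)=\sum_{j=1}^m\alpha_jK_p(x,\zeta_j),\qquad \alpha\in\mathbb R^m .$$
Throughout, the functions $K_p(\cdot,\zeta_j)$ are bounded and Lipschitz, and one of the following holds for some $a,b>0$:

**(B)** $I_b$ is Lipschitz and $|I_b(x)|\ge a|x|-b$.

**(Z)** $I_b\equiv0$ and $|K_p(x,\zeta_j)|\le b(1+|x|)^{-a}$ for all $j$.

Case (B) is that of [1, Theorem 3], where the Lipschitz bounds enter through the proof of [1, Lemma 3]. Case (Z) covers the model used in practice. We call $K_p$ *Gaussian* if $K_p(x,x')=\exp(-|x-x'|^2/2\sigma_p^2)$.

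**2.2. Deformations.** Given a kernel $K_g$ and landmarks $\gamma_1,\dots,\gamma_{k_g}$, a vector $\beta\in(\mathbb R^2)^{k_g}=\mathbb R^k$ displaces pixel $s$ by
$$L_s\beta=\sum_jK_g(x_s,\gamma_j)\beta_j.$$
Each $L_s$ is either zero or onto $\mathbb R^2$. We write $L=(L_s)_{s\in\Lambda}$ and
$$F(\alpha,\beta)=\big(I_\alpha(x_s-L_s\beta)\big)_{s\in\Lambda}.$$

**2.3. Parameters and likelihood.** Fix $R\in(0,\infty]$, where $R=\infty$ means that the prototype is unconstrained. Let
$$\bar\Theta^R=\{\theta=(\alpha,\sigma,\Gamma):\ \alpha\in\mathbb R^m,\ |\alpha|\le R,\ \sigma\ge0,\ \Gamma\text{ positive semidefinite}\}.$$
Let $\Theta^R$ be the subset where $\sigma>0$. Denote by $Q_\theta$ the law of $F(\alpha,\Gamma^{1/2}\xi)+\sigma\epsilon$, with $\xi,\epsilon$ independent standard normal vectors.

The map $\theta\mapsto Q_\theta$ is weakly continuous. Since $F(\alpha,\cdot)$ is Lipschitz,
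$$\int e^{\lambda|y|^2}Q_\theta(dy)<\infty\quad\text{for some }\lambda=\lambda(\theta)>0. \tag{1}$$
On $\Theta^R$ there is a density $q_\theta(y)$, continuous in $(\theta,y)$, and
$$c\,e^{-C|y|^2}\le q_\theta(y)\le\sigma^{-d}. \tag{2}$$
The lower bound comes from the event $|\xi|\le1$, and its constants are uniform on compact subsets of $\Theta^R$.

Fix a number of components $T\ge1$. Let $H$ be the set of $\eta=(\rho_\tau,\theta_\tau)_{\tau\le T}$ with positive weights summing to one, $\theta_\tau\in\Theta^R$, and $\Gamma_\tau$ positive definite. Put $Q_\eta=\sum_\tau\rho_\tau Q_{\theta_\tau}$, with density $q_\eta$.

**2.4. The prior.** The prior has a density proportional to $e^{-J}$, with $J:H\to[0,\infty)$ continuous. We require only that
$$\max_\tau\,(|\alpha_\tau|+1/\sigma_\tau)\le C_0(1+J(\eta)). \tag{3}$$
This holds for the normal, inverse-Wishart and Dirichlet priors of [1]. Indeed each term of their negative log-density is bounded below, and the terms in $\alpha$ and $\sigma$ dominate $c|\alpha|^2-C$ and $c\sigma^{-2}-C$. No growth of $J$ in $\Gamma$ is needed.

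## 3. Estimation

Let $y_1,y_2,\dots$ be i.i.d. with law $P$. By (2) and (3),
$$\log q_\eta\le d\log\big(C_0(1+J(\eta))\big), \tag{4}$$
so $\sum_{i\le n}\log q_\eta(y_i)-J(\eta)$ is bounded above on $H$. We let $\hat\eta_n$ be any measurable point at which it is within $1$ of its supremum. This includes the MAP estimator. When $T=1$ we write $\hat\theta_n$.

It is convenient to put a small floor under the densities. Let $g(y)=c_d(1+|y|)^{-d-1}$ be a probability density and, for $n\ge2$, set
$$f_\eta=(1-1/n)\,q_\eta+g/n,\qquad \hat f_n=f_{\hat\eta_n}.$$
The floor plays no role in the definition of $\hat\eta_n$, and $\|\hat f_n-q_{\hat\eta_n}\|_1\le2/n$.

**3.1. Consistency.** Call $P$ *admissible* if $E_P|y|^2<\infty$ and $P$ has a density $p$ with $E_P\log^+p<\infty$. Then $\log p\in L^1(P)$, since $\log^-p\le g/p+|\log g|$.

For a sub-probability measure $Q$ whose absolutely continuous part has density $q$, put
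$$D(Q)=E_P\log(p/q)\in[0,\infty].$$
We write $D(f)$ when $Q=f\,dy$.

We use the Donsker–Varadhan formula [10, Lemma 1.4.3]: for probability measures on a Polish space, $\mathrm{KL}(P|Q)$ is the supremum of $E_P\varphi-\log E_Qe^\varphi$ over bounded continuous $\varphi$. Placing the missing mass of $Q$ at the point at infinity shows that $D$ is lower semicontinuous for the vague topology. In this topology the sub-probabilities form a compact metrizable space.

Admissibility is the weakest assumption under which minimizing the divergence makes sense: *for any $\eta\in H$, $P$ is admissible if and only if $\mathrm{KL}(P|Q_\eta)<\infty$.* One direction is (2). Conversely, a finite divergence gives a second moment by (1) and the variational formula, and it gives $E_P\log^+p<\infty$ because $q_\eta$ is bounded.

Let $\mathcal Q$ be the vague closure of $\{Q_\eta:\eta\in H\}$, and set
$$D_*=\inf_{\eta\in H}D(Q_\eta),\qquad \mathcal Q_*=\{Q\in\mathcal Q: D(Q)=D_*\}.$$
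In every statement, $\delta$ is any metric compatible with the topology of the space concerned.

**Theorem 1** (Consistency for unbounded mixtures). *Assume (B) or (Z). Let $T$, $k$ and $R\le\infty$ be arbitrary, and let $P$ be admissible. Then $\min_{\mathcal Q}D=D_*$, and $\mathcal Q_*$ is non-empty and compact. Almost surely,*
$$\delta(Q_{\hat\eta_n},\mathcal Q_*)\to0,\qquad D(\hat f_n)\to D_*,\qquad \inf_{Q\in\mathcal Q_*}E_P\big|\log\hat f_n-\log q\big|\to0 .$$

**3.2. Finite samples.** Write $\ell(f)=-E_P\log f$ and $h^2(p,f)=\int(\sqrt p-\sqrt f)^2$. The symbol $\mathbb E$ denotes expectation over the sample.

**Theorem 2** (Risk bounds). *Assume (B) or (Z), with $T$, $k$ and $R\le\infty$ arbitrary. Let $P$ be any law, with or without a density, such that $E_P|y|^2\le M$. There is a constant $C$, depending only on the model, the prior and $M$, such that for all $n\ge2$*
$$\mathbb E\,\ell(\hat f_n)\le\inf_{\eta\in H}\Big\{\ell(q_\eta)+\frac{2J(\eta)}n\Big\}+C\,\frac{(\log n)^{3/2}}{\sqrt n}. \tag{5}$$
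*Moreover, almost surely,*
$$\limsup_n\ell(\hat f_n)\le\inf_{\eta\in H}\ell(q_\eta). \tag{6}$$
*If $P$ is admissible, then also*
$$\mathbb E\,h^2(p,q_{\hat\eta_n})\le2\inf_{\eta\in H}\Big\{D(Q_\eta)+\frac{J(\eta)}n\Big\}+C\,\frac{\log n}n. \tag{7}$$

Both theorems are proved in Appendix A. When the model is correct, (7) gives the Hellinger rate $\sqrt{\log n/n}$.

## 4. Convergence of the parameters

In this section $L$ is injective. This is the property that gives $F$ its linear growth in the proof of [1, Lemma 3]. Without it, part of $\Gamma$ has no effect on the images.

Let $K_\Lambda$ be the $d\times m$ matrix $(K_p(x_s,\zeta_j))$, and consider the condition

**(G)** Either $R<\infty$, or $K_p$ is Gaussian and $K_\Lambda$ is injective.

For Gaussian kernels, $K_\Lambda$ is injective when pixels and landmarks form product grids with no more landmarks than pixels along each axis. Indeed $K_\Lambda$ is then a Kronecker product, and a non-trivial combination of $l$ distinct real exponentials has at most $l-1$ zeros. The same remark applies to $L$.

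**4.1. Unbounded prototypes with a baseline.** To disregard labels and empty components, we identify a mixture with its mixing measure $G=\sum_\tau\rho_\tau\delta_{\theta_\tau}$. Let $\mathcal G$ be the set of probability measures on $\bar\Theta^R$ carried by at most $T$ points, with the weak topology. For $T=1$ this is just $\bar\Theta^R$.

By continuity, $Q_G=\int Q_\theta\,G(d\theta)$ belongs to $\mathcal Q$. Let $\mathcal G_*$ be the set of minimizers of $D(Q_G)$, and let $\hat G_n$ correspond to $\hat\eta_n$.

**Theorem 3** (Consistency on unbounded prototypes). *Assume (B).*

1. *Suppose that (G) holds and $P$ is admissible. Then $\mathcal G_*\neq\emptyset$ and $\delta(\hat G_n,\mathcal G_*)\to0$ almost surely. If in addition $k<d$, every element of $\mathcal G_*$ is carried by $\Theta^R$, and $D(Q_{\hat\eta_n})\to D_*$ almost surely.*
2. *Suppose that $T=1$, $R=\infty$, $K_p$ is Gaussian and $K_\Lambda$ is not injective. Then $\mathcal G_*=\emptyset$ for some admissible $P$.*

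Thus, for a single template with a Gaussian kernel, the bound on the prototype can be dropped for all admissible $P$ exactly when the undeformed image determines the template.

**4.2. No baseline.** Without a baseline, a covariance tending to infinity can turn some pixels into pure noise. Under (G) this is the only obstruction. Let $P_{-s}$ be the law of the pixels other than $s$, and define
$$\kappa(P)=\min_{s\in\Lambda}\ \inf_{v>0}\ \mathrm{KL}\big(P\,\big|\,P_{-s}\otimes\mathcal N(0,v)\big).$$

**Theorem 4** (Consistency without a baseline). *Assume (Z), (G) and $T=1$. If $P$ is admissible and $D_*<\kappa(P)$, the conclusions of Theorem 3(1) hold.*

*Suppose further that every $L_s$ is non-zero, and let $\theta_0\in H$ satisfy $I_{\alpha_0}\not\equiv0$. Then there is $\varepsilon>0$ such that both conditions on $P$ hold whenever $\mathrm{KL}(P|Q_{\theta_0})<\varepsilon$.*

An example at the end of Appendix B shows that the condition $D_*<\kappa(P)$ cannot be omitted.

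**4.3. Data without a density.** Quantized images have no density. In the original setting of [1], we can say exactly which laws with a second moment are allowed. Let $\mathcal M_\alpha=F(\alpha,\mathbb R^k)$ be the set of noiseless images of a template, and let $\Theta^R_*$ be the set of minimizers of $\ell(q_\theta)$ on $\Theta^R$.

**Theorem 5** (The exact condition for bounded prototypes). *Assume (B), $T=1$, $R<\infty$, $k<d$ and $E_P|y|^2<\infty$. Then $\Theta^R_*\ne\emptyset$ if and only if $P(\mathcal M_\alpha)<1$ for all $|\alpha|\le R$. In that case $\delta(\hat\theta_n,\Theta^R_*)\to0$ almost surely.*

Theorems 3 to 5 are proved in Appendix B.

## 5. Discussion

The MAP estimator is consistent for the model used in practice, with mixtures, no baseline and no bound on the templates. The hypotheses of [1] keep the optimum at finite parameter values, but they are not needed for the fitted law to converge.

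Some questions are not addressed. As in [1], convergence is to a set and we do not study identifiability. The rates concern densities rather than parameters, the bound (5) uses the floored density, and we make no claim that the logarithmic factors are sharp. Finally, the results concern near-global maximizers of the posterior, which an EM iteration need not find.

## Appendix A. Proof of the general consistency theorem and the risk bounds

Constants $c,C>0$ may change from line to line. We often use the following bound. Let $X$ be a Gaussian vector in $\mathbb R^2$ whose covariance has largest eigenvalue $\lambda^2>0$. If a Borel set $E$ meets every line in a set of length at most $l$, then
$$\Pr(X\in E)\le l/\lambda. \tag{8}$$
To see this, condition on the coordinate orthogonal to a leading eigenvector. The remaining coordinate has density at most $1/\lambda$.

**Lemma 1.** *There is a constant $C$ with the following property. For $N\ge2$, the set of $\eta\in H$ with $|\alpha_\tau|\le N$ and $\sigma_\tau\ge1/N$ for all $\tau$ can be split into at most $N^C$ classes, such that any $\eta,\eta'$ in the same class satisfy*
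$$\sup_{|y|\le N}|q_\eta(y)-q_{\eta'}(y)|\le1/N .$$

*Proof.* It suffices to treat $T=1$. For general $T$, apply that case with $2N$ to each component and discretize the weights with mesh $1/(2TN^{d+1})$.

By (2), the parameters with $\sigma>N$ can form a single class, so assume $1/N\le\sigma\le N$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. It is bounded by $N$, and the partial derivatives of $(t,\sigma)\mapsto\phi_\sigma(t)$ are bounded by $N^2$. For $|y|\le N$, write
$$q_\theta(y)=E\prod_s\psi_s(X_s),\qquad \psi_s(x)=\phi_\sigma(y_s-I_\alpha(x)),\qquad X_s=x_s-L_s\beta,$$
with $\beta\sim\mathcal N(0,\Gamma)$.

Set $\psi_s^\infty=0$ under (B) and $\psi_s^\infty=\phi_\sigma(y_s)$ under (Z). Let $\varepsilon=1/(8dN^d)$. There is $r\le N^C$, independent of $\theta$ and $y$, such that
$$|\psi_s(x)-\psi_s^\infty|\le\varepsilon\quad\text{for }|x|\ge r.$$
Under (Z), this holds because the difference is at most $CN^3(1+|x|)^{-a}$. Under (B), it follows from $\phi_\sigma(t)\le1/|t|$ and $|y_s-I_\alpha(x)|\ge a|x|-CN$.

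Let $S$ be the set of pixels with $\|L_s\Gamma L_s^t\|^{1/2}\le2rN/\varepsilon$. For $s\notin S$, (8) gives $\Pr(|X_s|\le r)\le\varepsilon/N$, and hence $E|\psi_s(X_s)-\psi_s^\infty|\le2\varepsilon$.

Let $A$ be the symmetric square root of the covariance of $(L_s\beta)_{s\in S}$, so that $\|A\|\le N^C$. Replace the factors outside $S$ one at a time. We find that $q_\theta(y)$ differs by at most $2d\varepsilon N^{d-1}=1/(4N)$ from
$$\prod_{s\notin S}\psi_s^\infty\cdot E\prod_{s\in S}\psi_s\big(x_s-(A\xi)_s\big),\qquad \xi\sim\mathcal N(0,\mathrm{Id}_{2|S|}). \tag{9}$$

We have $|I_\alpha(x)-I_{\alpha'}(x')|\le C|\alpha-\alpha'|+CN|x-x'|$. So for fixed $S$, expression (9) is $N^C$-Lipschitz in $(\alpha,\sigma,A)$, uniformly in $y$. These variables lie in a set of bounded dimension and of diameter at most $N^C$. Cut this set into $N^C$ cells on which (9) varies by at most $1/(2N)$. The classes are defined by $S$ and the cell. ∎

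**Proof of Theorem 2.** Let $P_n$ be the empirical measure. Let $B_n=\{|y|\le n^2\}$, and let $A_n$ be the event that $y_1,\dots,y_n\in B_n$. Then $\Pr(A_n^c)\le M/n^3$.

*Reduction to a finite family.* Compare $\hat\eta_n$ with a fixed $\eta_0$. By (2) and (4), on $A_n$,
$$J(\hat\eta_n)\le Cn^5+nd\log(1+J(\hat\eta_n)).$$
Since $\log(1+J)\le\sqrt J$, it follows that $\hat\eta_n\in H_n=\{J\le Cn^5\}$ on $A_n$.

For $\eta\in H_n$ we have $n^{-C}\le f_\eta\le n^C$ on $B_n$. Use (3) and apply Lemma 1, with $N$ a large power of $n$. This gives deterministic densities $f_1,\dots,f_K$, with $K\le n^C$, each of the form $f_\eta$ with $\eta\in H_n$. On $A_n$, some index $\hat\jmath$ satisfies
$$\sup_{B_n}|\log\hat f_n-\log f_{\hat\jmath}|\le1/n. \tag{10}$$
Also, since $-\log(1-1/n)\le2/n$, the definition of $\hat\eta_n$ gives
$$-P_n\log\hat f_n\le-P_n\log q_\eta+\frac{J(\eta)+3}n\qquad\text{for all }\eta\in H. \tag{11}$$

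*Proof of (5) and (6).* Let $r_n=C(\log n)^{3/2}/\sqrt n$, with $C$ large. By Hoeffding's inequality and a union bound,
$$\max_j\big|(P_n-P)(1_{B_n}\log f_j)\big|\le r_n$$
with probability at least $1-n^{-2}$. Let $E_n$ be the intersection of this event with $A_n$, so that $\Pr(E_n^c)\le C/n^2$.

Outside $B_n$ we have $-\log\hat f_n\le\log(n/g)\le C|y|$. This region therefore contributes at most $CM/n^2$ to $\ell(\hat f_n)$. By (10) and (11), on $E_n$,
$$\ell(\hat f_n)\le-P_n\log q_\eta+J(\eta)/n+r_n+C/n\qquad\text{for all }\eta\in H. \tag{12}$$
The Borel–Cantelli lemma and the strong law, applied to each term of a minimizing sequence of $\eta$, give (6).

For every sample, $\ell(\hat f_n)\le\log n+\ell(g)\le C\log n$. By (4), inequality (12) therefore holds on $E_n^c$ after adding $C\log n+d\log(1+J(\eta))$ to its right side. In expectation this adds at most
$$Cn^{-2}\big(\log n+\sqrt{J(\eta)}\big)\le (J(\eta)+C)/n.$$
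This proves (5).

*Proof of (7).* Following [5], put
$$W=n\max_j\big\{P_n\log(f_j/p)+h^2(p,f_j)\big\}.$$
Since $E_P\sqrt{f_j/p}=1-h^2(p,f_j)/2$, we have $\mathbb Ee^{W/2}\le K$. By Jensen's inequality, $\mathbb EW^+\le2\log(1+K)$.

On $A_n$, (10) and the Cauchy–Schwarz inequality give
$$\int\sqrt{p\hat f_n}\ \ge\ e^{-1/(2n)}\Big(\int\sqrt{pf_{\hat\jmath}}-P(B_n^c)^{1/2}\Big).$$
Hence $h^2(p,\hat f_n)\le h^2(p,f_{\hat\jmath})+C/n$. Using (10) and (11), we get on $A_n$
$$h^2(p,\hat f_n)\le P_n\log(p/q_\eta)+(W^++J(\eta)+C)/n .$$
Since $(\log^+x)^2\le2x$, the Cauchy–Schwarz inequality also gives
$$\mathbb E\big[1_{A_n}P_n\log(p/q_\eta)\big]\le D(Q_\eta)+\mathbb E\big[1_{A_n^c}\log^+(q_\eta/p)(y_1)\big]\le D(Q_\eta)+\sqrt{2M/n^3}.$$
To conclude, use $h^2\le2$ on $A_n^c$, together with $h^2(p,q_{\hat\eta_n})\le2h^2(p,\hat f_n)+4/n$. ∎

The next lemma handles limits in which the noise vanishes. Its use of averaged likelihood ratios is in the spirit of [4].

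**Lemma 2.** *If $P$ is admissible, then $D(Q)\ge D_*$ for every $Q\in\mathcal Q$.*

*Proof.* We may assume $D(Q)<\infty$, so that $Q\ne0$. Let $Q_{\eta_i}\to Q$ vaguely, and denote convolution with $\mathcal N(0,t^2\mathrm{Id})$ by a superscript $t$.

Fix $t>0$. The laws $Q_{\eta_i}^t$ belong to the model, since convolution adds $t^2$ to each noise variance. Their densities converge pointwise to that of $Q^t$ and are bounded by $t^{-d}$. Some fixed ball has $Q_{\eta_i}$-mass bounded away from zero for large $i$, so these densities are also at least $ce^{-C|y|^2}$. Dominated convergence gives $D_*\le D(Q^t)$.

It remains to prove that
$$\limsup_{j\to\infty}D(Q^{t_j})\le D(Q),\qquad t_j=2^{-j}. \tag{13}$$
Discarding the singular part of $Q$ can only increase the left side, and it leaves the right side unchanged. So assume $Q=q\,dy$. The densities $q^{t_j}$ then converge to $q$ almost everywhere. By Fatou's lemma, it suffices to show that the functions $\log^+(p/q^{t_j})$ are uniformly $P$-integrable.

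Let $p_j$ and $q_j$ be the averages of $p$ and $q$ on the dyadic cubes of side $t_j$. Put $w=p/q$ and $w_j=p_j/q_j$, with $0/0=0$. Restricting the convolution to one cube gives $q^{t_j}\ge(2\pi e)^{-d/2}q_j$. Hence, $P$-almost surely,
$$\log^+(p/q^{t_j})\le C+|\log p|+|\log g|+\log^+(g/p_j)+\log^+w_j .$$
The first three terms are integrable and do not depend on $j$.

For the fourth, summing over the cubes $\Delta$ gives
$$E_P(g/p_j)\le\sum_\Delta|\Delta|\sup_\Delta g\le C.$$
So this term is bounded in $L^2(P)$.

For the last, note that $w_j$ is the $Q$-average of $w$ on each cube. Jensen's inequality for $x\log^+x$ gives, for $u\ge1$,
$$E_P[\log^+w_j;\,w_j>u]=\int_{w_j>u}w_j\log^+w_j\,dQ\le E_P[\log^+w;\,w_j>u].$$
Here $\log^+w\in L^1(P)$, because $D(Q)<\infty$. The case $u=1$ and Markov's inequality show that $P(w_j>u)\le C/\log u$ for $u>1$. The right side therefore tends to zero as $u\to\infty$, uniformly in $j$. This proves (13). ∎

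**Proof of Theorem 1.** The statements on $\mathcal Q_*$ follow from Lemma 2, compactness and lower semicontinuity.

Since $D(f)=\ell(f)+E_P\log p$, (6) gives $\limsup D(\hat f_n)\le D_*$ almost surely. Fix an outcome where this holds. Every subsequence has a further subsequence along which $Q_{\hat\eta_n}$ converges vaguely to some $Q\in\mathcal Q$. It suffices to prove the three limits along it.

The measures $\hat f_n\,dy$ have the same limit $Q$. Thus
$$D_*\le D(Q)\le\liminf D(\hat f_n)\le\limsup D(\hat f_n)\le D_* .$$
So $Q\in\mathcal Q_*$ and $D(\hat f_n)\to D_*$.

The midpoints $(\hat f_n\,dy+Q)/2$ also converge to $Q$, and
$$E_P\log\cosh\Big(\tfrac12\log\frac{\hat f_n}q\Big)=\tfrac12D(\hat f_n)+\tfrac12D(Q)-D\Big(\frac{\hat f_n\,dy+Q}2\Big).$$
By lower semicontinuity, the upper limit of the right side is at most $0$. Jensen's inequality for the even convex function $\log\cosh$ now gives $E_P|\log(\hat f_n/q)|\to0$. ∎

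## Appendix B. Proof of the theorems on the parameters

The zero count in the next lemma is the classical Rolle argument for exponential sums [14, Part V].

**Lemma 3.** *Let $K_p$ be Gaussian. There is a constant $C$ such that, for all $\alpha\in\mathbb R^m$ and $0<u<U$, the set $\{u\le|\mathbf K\alpha|\le U\}$ meets every line in a set of length at most $C(1+\log(U/u))$.*

*Proof.* Rescale so that $\sigma_p=1$. Write the line as $x_0+te$, with $|e|=1$ and $x_0\perp e$. On it,
$$\mathbf K\alpha=e^{-t^2/2}w(t),\qquad w(t)=\sum_{j=1}^mc_je^{\lambda_jt},\qquad |\lambda_j|\le\lambda:=\max_j|\zeta_j| .$$
Let $E$ be the compact set of $t$ for which $u\le e^{-t^2/2}|w(t)|\le U$.

Let $v\neq0$. The operator $\prod_j(\partial_t-\lambda_j)$ sends $w-ve^{t^2/2}$ to $e^{t^2/2}$ times a polynomial of degree exactly $m$. By Rolle's theorem, each factor lowers the number of distinct real zeros by at most one. So $w-ve^{t^2/2}$ has at most $2m$ zeros. Taking $v=\pm u,\pm U$, we see that $E$ is a union of at most $8m$ intervals.

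Let $\mathsf S$ be translation by $1$. Since $\prod_j(\mathsf S-e^{\lambda_j})w=0$,
$$|w(t+m)|\le(1+e^\lambda)^m\max_{0\le i<m}|w(t+i)|.$$
If $t\ge0$ and $[t,t+m]\subset E$, this gives
$$ue^{(t+m)^2/2}\le(1+e^\lambda)^mUe^{(t+m-1)^2/2}.$$
Hence $t<t_0:=\log(U/u)+m\log(1+e^\lambda)$. So every interval in $E\cap[t_0,\infty)$ has length less than $m$. By symmetry the same holds on $(-\infty,-t_0]$. Therefore $|E|\le2t_0+16m^2$. ∎

**Lemma 4.** *Assume (G) and that $L$ is injective. Suppose that $\theta_n$ leaves every compact subset of $\bar\Theta^R$ and that $Q_{\theta_n}\to Q$ vaguely.*

1. *Under (B), $Q=0$.*
2. *Under (Z), $Q=Q'\otimes\mathcal N(0,\sigma^2)$, where $\sigma\ge0$, the normal factor is on one pixel, and $Q'$ is a possibly zero sub-probability on the other pixels.*

*Proof.* We pass to subsequences freely. If $\sigma_n\to\infty$, then $Q=0$ by (2). So assume $\sigma_n\to\sigma<\infty$.

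*Case 1: $\Gamma_n\to\Gamma$.* Then $|\alpha_n|\to\infty$, so $R=\infty$ and the second alternative of (G) holds. We may assume $\alpha_n/|\alpha_n|\to\bar\alpha\ne0$. For every $\xi$,
$$\frac{F(\alpha_n,\Gamma_n^{1/2}\xi)}{|\alpha_n|}\longrightarrow\big(\mathbf K\bar\alpha(x_s-L_s\Gamma^{1/2}\xi)\big)_s .$$
The limit is real analytic in $\xi$ and equals $K_\Lambda\bar\alpha\ne0$ at $\xi=0$. It is therefore non-zero almost everywhere. So $|F(\alpha_n,\Gamma_n^{1/2}\xi)|\to\infty$ almost surely, and $Q=0$.

*Case 2: $\|\Gamma_n\|\to\infty$.* Since $L$ is injective, we may assume that $\lambda_n^2=\|L_s\Gamma_nL_s^t\|\to\infty$ for one pixel $s$. Put $X_n=x_s-L_s\Gamma_n^{1/2}\xi$. By (8) and Markov's inequality, with probability tending to one,
$$\lambda_n^{1/2}\le|X_n|\le\lambda_n^2. \tag{14}$$

Assume (B). We claim that $|I_{\alpha_n}(X_n)|\to\infty$ in probability, which gives $Q=0$. If $R<\infty$, this follows from (14), because the functions $\mathbf K\alpha_n$ are uniformly bounded. Otherwise fix $U>0$. For large $n$, (14) and $|I_{\alpha_n}(X_n)|\le U$ together force
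$$1\le|\mathbf K\alpha_n(X_n)|\le\lambda_n^3.$$
By Lemma 3 and (8), this has probability at most $C(1+\log\lambda_n)/\lambda_n$, which tends to zero.

Assume (Z). For all $0<u<U$,
$$\Pr\big(u\le|I_{\alpha_n}(X_n)|\le U\big)\to0.$$
This follows from (14) if $R<\infty$, and from Lemma 3 and (8) otherwise. Hence a vague limit $\mu$ of the laws of $F(\alpha_n,\Gamma_n^{1/2}\xi)$ is carried by $\{y_s=0\}$.

For $\varphi\in C_0(\mathbb R^d)$, the functions $\varphi*\mathcal N(0,\sigma_n^2\mathrm{Id})$ converge in $C_0(\mathbb R^d)$ to $\varphi*\mathcal N(0,\sigma^2\mathrm{Id})$. Therefore $Q=\mu*\mathcal N(0,\sigma^2\mathrm{Id})$, which has the stated form. ∎

**Proof of Theorem 3.** (1) We first prove the following claim.

$(*)$ *If $G_n\in\mathcal G$ and $Q_{G_n}\to Q\in\mathcal Q_*$ vaguely, then a subsequence of $G_n$ converges to some $G\in\mathcal G$ with $Q_G=Q$.*

Along a subsequence, the weights converge to limits $\rho_\tau$, and each $\theta_{\tau,n}$ either converges or leaves every compact set. Let $w$ be the total limiting weight of the convergent components. By Lemma 4 the other components contribute nothing to $Q$. Since $Q\ne0$, we have $w>0$ and $Q=wQ_G$, where $G\in\mathcal G$ is the normalized limit of the convergent part. By Lemma 2,
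$$D_*=D(Q_G)-\log w\ge D_*-\log w .$$
So $w=1$ and $G_n\to G$, which proves $(*)$.

Apply $(*)$ to a sequence of model laws approximating a point of $\mathcal Q_*$. This shows that $\mathcal G_*\neq\emptyset$ and that the minimal value is $D_*$. Then apply $(*)$ along subsequences of $\hat G_n$, using Theorem 1. This gives $\delta(\hat G_n,\mathcal G_*)\to0$.

Now let $k<d$. If $\sigma=0$, then $Q_\theta$ is carried by a Lipschitz image of $\mathbb R^k$, so it is singular. Suppose that $G\in\mathcal G_*$ gives such atoms a positive total weight. This weight is less than one, since $D_*<\infty$. Deleting these atoms and renormalizing would strictly lower $D$, a contradiction.

Finally, consider a subsequence of $\hat G_n$ as in the proof of $(*)$. Bound $q_{\hat\eta_n}$ below by the sum of its components with positive limiting weight. This sum converges pointwise to the density of $Q_G$. By (2), its logarithm is dominated by $C(1+|y|^2)$. Hence $\limsup D(Q_{\hat\eta_n})\le D(Q_G)=D_*$, and the last assertion follows.

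(2) Take $\bar\alpha\ne0$ with $K_\Lambda\bar\alpha=0$. Gaussians with distinct centers are linearly independent, so $\mathbf K\bar\alpha\not\equiv0$. Some $L_s$ is onto. Hence there is $\bar\beta$ for which the analytic map
$$t\mapsto\big(\mathbf K\bar\alpha(x_s-tL_s\bar\beta)\big)_s$$
is not identically zero. Near $0$ it equals $t^rv+O(t^{r+1})$, with $r\ge1$ and $v\ne0$.

Let $\theta_u=(u^{-r}\bar\alpha,\,1,\,u^2\bar\beta\bar\beta^t)$. As $u\downarrow0$, $Q_{\theta_u}$ converges to the law $P$ of
$$(I_b(x_s))_s+Z^rv+\epsilon,$$
where $Z\sim\mathcal N(0,1)$ is independent of $\epsilon$. This law has a bounded density and all moments, so it is admissible. It lies in $\mathcal Q$, so $D_*=0$ by Lemma 2. A minimizer $\theta$ would thus satisfy $Q_\theta=P$.

If $r\ge2$, this contradicts (1). If $r=1$, then $P$ is Gaussian with covariance $\mathrm{Id}+vv^t$. Dividing characteristic functions shows that $F(\alpha,\Gamma^{1/2}\xi)$ is Gaussian with covariance $(1-\sigma^2)\mathrm{Id}+vv^t$.

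By (B), the continuous function $I_b$ has constant sign outside a large disc. Each coordinate of $F$ is therefore bounded on one side, so this covariance must vanish. That is impossible, since $d\ge2$ and $v\ne0$. ∎

**Proof of Theorem 4.** The proof of Theorem 3(1) used (B) only to obtain $(*)$, so it suffices to check $(*)$.

Suppose that $Q_{\theta_n}\to Q\in\mathcal Q_*$ and that $\theta_n$ has no convergent subsequence. By Lemma 4, $Q=Q'\otimes\mathcal N(0,\sigma^2)$, with the normal factor on some pixel $s$. Since $D(Q)<\infty$, we have $\sigma>0$. Let $p_{-s}$ be the density of $P_{-s}$, and let $q'$ be that of the absolutely continuous part of $Q'$. Then
$$D(Q)=\mathrm{KL}\big(P\,\big|\,P_{-s}\otimes\mathcal N(0,\sigma^2)\big)+E_P\log\frac{p_{-s}}{q'}\ \ge\ \kappa(P)>D_*.$$
This contradiction proves $(*)$.

For the second statement, note that no one-pixel marginal of $Q_{\theta_0}$ is a centered normal law. Otherwise, dividing characteristic functions, the bounded variable $I_{\alpha_0}(x_s-L_s\beta)$ would be centered Gaussian, hence zero. Since $L_s\beta$ has full support, this would give $I_{\alpha_0}\equiv0$.

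The total variation distance from such a marginal to $\mathcal N(0,v)$ is continuous in $v$, and tends to $1$ as $v\to0$ or $v\to\infty$. It therefore has a lower bound $t>0$, uniform in $s$ and $v$.

Let $\mathrm{KL}(P|Q_{\theta_0})<\varepsilon:=t^2/2$. Then $P$ is admissible. By Pinsker's inequality it is within $t/2$ of $Q_{\theta_0}$ in total variation. So its one-pixel marginals are at distance at least $t/2$ from all centered normal laws. Pinsker's inequality again gives $\kappa(P)\ge t^2/2>D_*$. ∎

**Proof of Theorem 5.** By (B) and the injectivity of $L$,
$$|F(\alpha,\beta)|\ge c|\beta|-C\qquad\text{for }|\alpha|\le R. \tag{15}$$
In particular each $\mathcal M_\alpha$ is closed.

Suppose that $P(\mathcal M_\alpha)=1$, and take $\theta=(\alpha,\sigma,\mathrm{Id})$ with $\sigma\le1$. For $y=F(\alpha,\beta_y)$, restrict the integral defining $q_\theta(y)$ to $|\beta-\beta_y|\le\sigma$. With (15), this gives
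$$q_\theta(y)\ge c\,\sigma^{k-d}e^{-C|y|^2}.$$
So $\ell(q_\theta)\to-\infty$ as $\sigma\to0$. Since $\ell(q_\theta)$ is finite on $\Theta^R$, there is no minimizer.

Suppose now that $P(\mathcal M_\alpha)<1$ for all $|\alpha|\le R$. Put $\chi_\alpha(y)=\min\{1,\operatorname{dist}(y,\mathcal M_\alpha)\}^2$. Since the kernels are bounded, $\chi_\alpha(y)$ is Lipschitz in $\alpha$, uniformly in $y$. By compactness, $E_P\chi_\alpha\ge2c$ for all $\alpha$ and some $c>0$. The strong law on a finite net shows that, almost surely, $\inf_\alpha P_n\chi_\alpha\ge c$ for large $n$.

We also have
$$-\log q_\theta(y)\ge d\log\sigma+\chi_\alpha(y)/(2\sigma^2).$$
Thus $d\log\sigma+c/(2\sigma^2)$ is a lower bound for $\ell(q_\theta)$, and eventually for $-P_n\log q_\theta$. Hence $\sigma$ stays in a compact subset of $(0,\infty)$ along any minimizing sequence for $\ell(q_\theta)$. The same holds almost surely along $\hat\theta_n$, because comparison with a fixed parameter bounds $-P_n\log q_{\hat\theta_n}$ from above.

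Let $\ell_*=\inf_{\Theta^R}\ell(q_\theta)$. By (2) and dominated convergence, this is also the infimum over $H$. Let $(\theta_n,f_n)$ be either a minimizing sequence with $f_n=q_{\theta_n}$, or the sequence $(\hat\theta_n,\hat f_n)$. In both cases the $f_n$ are uniformly bounded and $\limsup\ell(f_n)\le\ell_*$. For the estimator, this holds almost surely by (6).

Every subsequence has a further subsequence along which either $\theta_n\to\theta\in\Theta^R$ or $\|\Gamma_n\|\to\infty$. In the second case (15) gives $f_n\to0$ pointwise. Fatou's lemma then yields $\ell(f_n)\to\infty$, which is excluded. In the first case $f_n\to q_\theta$ pointwise, and Fatou's lemma gives $\ell(q_\theta)\le\ell_*$, so $\theta\in\Theta_*^R$. This proves both existence and convergence. ∎

**Example** (Escape without a baseline). Assume (Z), with $K_p$ Gaussian, $T=m=1$, $k_g\ge2$ and $L$ injective. Then (G) holds for every $R$. Since $k>2$, we can choose $\bar\beta\ne0$ in the kernel of some $L_s$. The set $S=\{s:L_s\bar\beta=0\}$ is neither empty nor all of $\Lambda$.

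Fix $\alpha\neq0$ with $|\alpha|\le R$, take $\sigma=1$ and $\Gamma=u\bar\beta\bar\beta^t$, and let $u\to\infty$. Then $Q_\theta$ converges to
$$P=\mathcal N(\mu,\mathrm{Id}),\qquad \mu_s=\alpha K_p(x_s,\zeta_1)1_{s\in S}.$$
So $D_*=0$ for this $P$, by Lemma 2.

If $P=Q_{\theta'}$, the noiseless image under $\theta'$ is Gaussian and bounded, hence constant. By continuity, $\mu=F(\alpha',0)=K_\Lambda\alpha'$. But the coordinates of $K_\Lambda\alpha'$ are either all zero or all non-zero, which is false for $\mu$. Thus no optimal parameter exists, although $P$ is Gaussian and Theorem 1 applies with $\mathcal Q_*=\{P\}$.
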